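# The continuous quadratic knapsack problem needs 7n/3 − O(1) linear tests

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that every error-free randomized algorithm for the continuous quadratic knapsack problem with $n$ variables needs $7n/3-7$ expected sign tests on some instance, if its tests are linear in the data for fixed weights. A sampling version of breakpoint searching attains the constant $7/3$ for arbitrary data with finite bounds, when the right-hand side is drawn uniformly from its feasible range. In that setting, polynomial tests with vanishing error probability reduce the optimal constant to $\log_2 3$. We also show that $7/3$ is the exact worst-case constant for finding the median of $n$ ordered pairs by randomized linear tests.

**Keywords** Quadratic programming · Singly constrained quadratic program · Lower bounds · Linear decision trees · Selection

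**Mathematics Subject Classification** 90C20 · 90C60 · 68Q17

## 1 Introduction

We consider the *continuous quadratic knapsack problem*

$$P:\quad \min\ \tfrac12x^{\mathrm T}Dx-a^{\mathrm T}x\quad\text{s.t.}\quad b^{\mathrm T}x=r,\quad l\le x\le u. \tag{1.1}$$

Here $a,b,l,u\in\mathbb R^n$, $n\ge2$, $D=\operatorname{diag}(d)$, and the *weights* $b,d$ are positive. We assume feasibility, that is, $l\le u$ and $b^{\mathrm T}l\le r\le b^{\mathrm T}u$.

Methods for $P$ locate a Lagrange multiplier $t_*$ among $2n$ breakpoints. They use sorting [10], medians or random pivots [1,2,13,16], variable fixing [14], secant and Newton steps [3,6], or, for one-sided bounds, dynamic thresholds [4,15]. The median methods take linear time, so only their constants can be improved. In Kiwiel's framework the successive breakpoint sets have total size up to $4n$ [13, Remark 3.3]. Finding their medians by the routine of [12] then takes about $6n$ comparisons.

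We ask how many branchings are necessary. Arithmetic is free, and we charge one unit for a *linear test*, which returns the sign of an affine function of $(a,l,u,r)$. The function may involve all variables, and its coefficients may depend in any way on the weights and on earlier answers. Both the breakpoint comparisons and the constraint checks of [13] are linear tests.

Our main result is that an error-free randomized algorithm needs $7n/3-7$ expected linear tests for some data. This holds even if $r$ is uniformly distributed on $[b^{\mathrm T}l,b^{\mathrm T}u]$, as in the experiments of [13, Sect. 10]. Allowing error probability $\delta$ only multiplies the leading term by $1-7\delta$. For such random $r$ and arbitrary remaining data, we give a linear time algorithm with $7n/3+o(n)$ expected tests. The best constant for worst-case $r$ is therefore at least $7/3$, but we do not determine it.

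Both bounds come from the function

$$\Phi(n_L,n_M,n_U):=n_L+2n_M+n_U+\min\{n_L,n_M\}+\min\{n_M,n_U\}+\min\{n_L,n_U\}, \tag{1.2}$$

where $n_L$, $n_M$, $n_U$ count the variables that end at their lower bounds, between their bounds, and at their upper bounds. The first three terms count the inequalities that certify optimality. The last three measure the tests wasted because the solution is not known in advance.

Section 2 fixes the notation and the cost model, and Sect. 3 gives the algorithm. In Sect. 4 we construct inputs on which a linear test can examine only one variable, and in Sect. 5 we deduce the lower bound. Median finding and polynomial tests are treated in Sects. 6 and 7. Earlier work and the limits of our results are discussed in Sect. 8.

## 2 Basic properties and the cost model

Let $N:=\{1{:}n\}$. Variable $i$ has the breakpoints, slope and height

$$t_i^u:=\frac{a_i-u_id_i}{b_i}\le t_i^l:=\frac{a_i-l_id_i}{b_i},\qquad w_i:=\frac{b_i^2}{d_i},\qquad h_i:=b_i(u_i-l_i)=w_i(t_i^l-t_i^u).$$

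Let $x(t)$ be the projection of $D^{-1}(a-tb)$ on the box $[l,u]$. The function

$$g(t):=b^{\mathrm T}x(t)=b^{\mathrm T}l+\sum_{i\in N}\min\{h_i,\ w_i\max[t_i^l-t,0]\} \tag{2.1}$$

is continuous and nonincreasing. We call a root $t_*$ of $g(t)=r$ a *multiplier*.

**Fact 2.1** ([13, Fact 2.1]) Multipliers exist, and $x(t)$ solves $P$ exactly when $t$ is a multiplier.

A partition $(L_*,M_*,U_*)$ of $N$ is *optimal* if some multiplier satisfies $t_i^l\le t_*$ on $L_*$, $t_i^u\le t_*\le t_i^l$ on $M_*$, and $t_*\le t_i^u$ on $U_*$. Such a partition yields the solution without further branching, because

$$r=b^{\mathrm T}l+\sum_{i\in U_*}h_i+\sum_{i\in M_*}w_i(t_i^l-t_*). \tag{2.2}$$

A *tree* is a possibly infinite ternary decision tree whose internal nodes carry linear tests and whose leaves carry partitions. An *algorithm* assigns to each $(n,b,d)$ a probability distribution on trees. It has *error* $\delta$ if, on every feasible instance, it returns an optimal partition with probability at least $1-\delta$.

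A *bracket* is a pair $-\infty\le t_L<t_U\le\infty$. It is *valid* if $g(t_L)>r$ when $t_L$ is finite, and $g(t_U)<r$ when $t_U$ is finite. As in [13], a bracket splits $N$ into

$$L:=\{i:t_i^l\le t_L\},\quad M:=\{i:t_i^u\le t_L,\ t_U\le t_i^l\},\quad U:=\{i:t_U\le t_i^u\} \tag{2.3}$$

and the set $I$ of variables with a breakpoint in $(t_L,t_U)$.

**Fact 2.2** ([13, Remarks 3.2 and 3.3(a)]) Given a valid bracket and the sets (2.3), median breakpoint searching finds a multiplier with $O(|I|+1)$ linear tests in $O(n)$ time.

Comparing this multiplier with the breakpoints of $I$ gives an optimal partition.

## 3 A sampling algorithm

We first find a narrow bracket by sampling, in the manner of Floyd and Rivest [8]. Almost all tests are then spent on computing the sets (2.3), so their order matters. The conditions to be checked are

$$[L]:\ t_i^l\le t_L,\qquad [M1]:\ t_i^u\le t_L,\qquad [M2]:\ t_U\le t_i^l,\qquad [U]:\ t_U\le t_i^u.$$

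Each rule in Table 1 recognizes all members of $L$, $M$ and $U$, and hence of $I$, with at most four tests per variable.

**Table 1** Rules for classifying a variable

| Rule | Tests for $i$ in $(L,M,U)$ |
|---|---|
| Test $[L]$. If it fails, test $[U]$. If that fails, test $[M1]$ and $[M2]$. | $(1,4,2)$ |
| Test $[L]$. If it fails, test $[M1]$, followed by $[M2]$ if $[M1]$ holds and by $[U]$ otherwise. | $(1,3,3)$ |
| Test $[M2]$. If it fails, test $[L]$. Otherwise test $[M1]$, followed by $[U]$ if $[M1]$ fails. | $(2,2,3)$ |

Exchanging $[L]$ with $[U]$ and $[M1]$ with $[M2]$ gives three more rules, with cost vectors $(2,4,1)$, $(3,3,1)$ and $(3,2,2)$.

**Lemma 3.1** *For $v=(n_L,n_M,n_U)\ge0$, the minimum of $c^{\mathrm T}v$ over the six cost vectors $c$ is $\Phi(v)$. Thus $\Phi$ is concave and nondecreasing. Moreover, $\Phi(v)\le\frac73(n_L+n_M+n_U)$.*

*Proof* The vectors $c-(1,2,1)$ are the six permutations of $(0,1,2)$. The best one puts weight 2 on the smallest entry of $v$ and weight 1 on the middle entry, which gives the sum of the three minima in (1.2). The average of $(2,2,3)$, $(3,2,2)$, $(1,3,3)$, $(3,3,1)$ with weights $\frac13,\frac13,\frac16,\frac16$ is $(\frac73,\frac73,\frac73)$. □

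**Algorithm 3.2**

STEP 0 (*Initiation*). Set $s:=\lceil n^{2/3}\rceil$, $\gamma:=\lceil(s\ln n)^{1/2}\rceil$, $H_j:=\sum_{i\le j}h_i$ for $j=0{:}n$, and $H:=H_n$. If $H=0$, return $(N,\emptyset,\emptyset)$.

STEP 1 (*Sampling*). Repeat $s$ times: draw $\omega$ uniformly from $(0,1)$, find $j$ with $H_{j-1}<\omega H\le H_j$ by bisection, and record $\tau:=t_j^l-(\omega H-H_{j-1})/w_j$. Sort the records as $\tau_1\ge\dots\ge\tau_s$. Let $\tau_j:=\infty$ for $j<1$ and $\tau_j:=-\infty$ for $j>s$.

STEP 2 (*Bracketing*). Find $k:=\lfloor s(r-b^{\mathrm T}l)/H\rfloor$ by bisection. Set $t_L:=\tau_{k+\gamma+1}$ and $t_U:=\tau_{k-\gamma-1}$.

STEP 3 (*Rule selection*). Classify $s$ variables drawn independently and uniformly from $N$. Choose the rule that is cheapest on the sampled members of $L\cup M\cup U$.

STEP 4 (*Partitioning*). Apply this rule to all variables.

STEP 5 (*Completion*). Check whether the bracket is valid. If not, replace it by $(-\infty,\infty)$, for which $I=N$. Finish as in Fact 2.2.

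**Theorem 3.3** *Algorithm 3.2 has error zero, uses only linear tests and runs in $O(n)$ time. Let $\Delta:=4\gamma/s$, and let $\eta$ be the number of breakpoints $t$, counted with multiplicity, such that $|g(t)-r|\le\Delta H$. For any optimal partition, the expected number of tests is at most*

$$\Phi(|L_*|,|M_*|,|U_*|)+O(\eta+n^{2/3}\log n). \tag{3.1}$$

*If $r$ is uniform on $[b^{\mathrm T}l,b^{\mathrm T}u]$, the expected number is at most $7n/3+O(n^{2/3}\log n)$ for all $a,b,d,l,u$.*

*Proof* Assume $H>0$. Given $\omega$ and $j$, the record $\tau$ is affine in $(a,l,u)$. The bisection in Step 2 compares $s(r-b^{\mathrm T}l)$ with integer multiples of $H$. The value of $g$ at a finite end of the bracket is a known affine function once that end has been compared with the breakpoints of $I$. Hence all tests are linear. Steps 0–3 make $O(s\log n)$ tests, and the validity check makes $O(|I|+1)$. Correctness and the time bound follow from Fact 2.2.

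Put $G(t):=(g(t)-b^{\mathrm T}l)/H$ and $\bar r:=(r-b^{\mathrm T}l)/H$. By (2.1), each record satisfies $\Pr[\tau>t]=G(t)$. Since $G$ is continuous, the records are almost surely distinct, and $G(\tau_1),\dots,G(\tau_s)$ are uniform order statistics. Hoeffding's inequality [11] gives

$$\Pr\big[\,|G(\tau_j)-j/s|>\gamma/s\,\big]\le2e^{-2\gamma^2/s}\le2n^{-2},\qquad j=1{:}s.$$

Now $k/s\le\bar r<(k+1)/s$ and $2\gamma+2\le4\gamma$. Hence, with probability at least $1-4n^{-2}$,

$$\bar r-\Delta\le G(t_U)\le\bar r\le G(t_L)\le\bar r+\Delta, \tag{3.2}$$

and the inner inequalities are strict for finite ends. (For infinite ends, use $G(\infty)=0$ and $G(-\infty)=1$.) The complementary event contributes $O(1)$ to the expected cost.

On this event the bracket is valid, $|I|\le\eta$, and $L\subset L_*$, $M\subset M_*$, $U\subset U_*$. The counts of Step 3, multiplied by $n/s$, are unbiased estimates of $|L|,|M|,|U|$ with standard deviations at most $n/(2\sqrt s)$. Any two cost vectors differ by at most 2 in each entry. By Lemma 3.1, the expected cost of Step 4 is therefore at most

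$$\Phi(|L|,|M|,|U|)+3n/\sqrt s+4|I|.$$

Step 5 costs $O(\eta+1)$, and (3.1) follows.

For uniform $r$, each breakpoint is counted in $\eta$ with probability at most $2\Delta$. Thus $\mathrm E\eta\le4n\Delta=O(n^{2/3}\log n)$, and Lemma 3.1 gives the last assertion. □

## 4 Inputs that separate the variables

A trial multiplier that lies below $t_*$ can certify that a breakpoint is below $t_*$, but not that it is above. This suggests that the rules of Sect. 3 are optimal for a single variable. To handle tests that combine many variables, we give the variables random scales so far apart that one of them decides each test.

In this section a tree tests affine functions

$$\varphi(z)=\alpha_0+\sum_{j=1}^m\alpha_j^{\mathrm T}z_j,\qquad z_j=(t_j^u,t_j^l)\in\mathbb R^2.$$

Fix a probability vector $\lambda=(\lambda_L,\lambda_M,\lambda_U)>0$ with least entry $\lambda_{\min}$, and let $Q:=\lceil3m/\lambda_{\min}\rceil$. An internal node is *shallow* if it is among the first $Q$ nodes of a path from the root. There are at most $3^Q$ such nodes.

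For a parameter $R>0$, a *frame* consists of independent random numbers $\rho_i,\xi_{i1},\dots,\xi_{i4}$, $i=1{:}m$. Here $\log_2\rho_i$ is uniform on $[0,R]$, and $\xi_{i1},\dots,\xi_{i4}$ are uniform on $[-4,-3]$, $[-2,-1]$, $[1,2]$, $[3,4]$, respectively. The frame defines the points

$$z_i^L:=\rho_i(\xi_{i1},\xi_{i2}),\qquad z_i^M:=\rho_i(\xi_{i1},\xi_{i4}),\qquad z_i^U:=\rho_i(\xi_{i3},\xi_{i4}) \tag{4.1}$$

and the segments $S_i^1:=[z_i^L,z_i^M]$, $S_i^2:=[z_i^M,z_i^U]$. All of these lie in $B_i:=[-4\rho_i,4\rho_i]^2$. A vector of *classes* $\sigma\in\{L,M,U\}^m$ defines the input $z(\sigma):=(z_i^{\sigma_i})_{i=1}^m$.

A test $\varphi$ is *idle* if its sign is constant on $\prod_jB_j$. It is *led by* $i$ if

$$|\alpha_i^{\mathrm T}z_i^C|>|\alpha_0|+\sum_{j\ne i}\max_{z_j\in B_j}|\alpha_j^{\mathrm T}z_j|\qquad\text{for }C=L,M,U. \tag{4.2}$$

A test has at most one leader. The frame is *regular* for a tree if every shallow test is idle or has a leader.

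**Lemma 4.1** *For each $\varepsilon>0$ there is $R=R(m,Q,\varepsilon)$ such that, for every tree, the frame is regular with probability at least $1-\varepsilon$.*

*Proof* Fix a test and $\vartheta\in(0,1)$. Let $\mu_0:=|\alpha_0|$ and $\mu_j:=\rho_j\|\alpha_j\|_\infty$, so that $|\alpha_j^{\mathrm T}z_j|\le8\mu_j$ on $B_j$. Consider two conditions:

(a) any two nonzero numbers among $\mu_0,\dots,\mu_m$ differ by a factor greater than $8m/\vartheta$;

(b) $|\alpha_j^{\mathrm T}z_j^C|\ge\vartheta\mu_j$ for all $j\ge1$ and all classes $C$.

Suppose both hold. If $\mu_0=\max_j\mu_j$, the test is idle. Otherwise let $\mu_i$ be largest. The right side of (4.2) is then less than $\vartheta\mu_i$, so $i$ leads.

Condition (a) fails for a given pair with probability at most $2\log_2(8m/\vartheta)/R$. For (b), fix all randomness except the number $\xi$ that multiplies an entry of $\alpha_j$ of largest modulus. It is uniform on an interval of unit length, so (b) fails for given $j,C$ with probability at most $2\vartheta$. The frame is thus irregular with probability at most

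$$3^Q\left[6m\vartheta+(m+1)^2\log_2(8m/\vartheta)/R\right].$$

Choose $\vartheta$ small and then $R$ large. □

For the rest of this section, fix a tree, a regular frame, an index $i$, and the classes $\sigma_{-i}:=(\sigma_j)_{j\ne i}$. Set $z_j=z_j^{\sigma_j}$ for $j\neq i$, and identify an input with its component $z_i$.

**Lemma 4.2** *A shallow test not led by $i$ has constant sign on $B_i$. A test led by $i$ is nonzero at the three points (4.1), and has constant sign on at least one of $S_i^1$, $S_i^2$.*

*Proof* The first assertion follows from regularity and (4.2). If $i$ leads, the sign at $z_i^C$ is that of $\alpha_i^{\mathrm T}z_i^C\ne0$. Dropping the index $i$, we have

$$z^M=\frac{\xi_4(\xi_1-\xi_3)}{\xi_1\xi_4-\xi_2\xi_3}\,z^L+\frac{\xi_1(\xi_4-\xi_2)}{\xi_1\xi_4-\xi_2\xi_3}\,z^U.$$

Both numerators are negative, and the denominator is at most $-9+4<0$. So both coefficients are positive, and the sign at $z^M$ agrees with the sign at $z^L$ or at $z^U$. An affine function with equal signs at the ends of a segment has that sign throughout. □

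We now distribute the cost among the variables. If the path of $z(\sigma)$ has at most $Q$ tests, let $\nu_i(\sigma)$ be the number of them led by $i$. Otherwise let $\nu_i(\sigma):=Q/m$. In both cases

$$\sum_{i=1}^m\nu_i(\sigma)\le\text{the number of tests made on }z(\sigma). \tag{4.3}$$

Let $\pi_C$ be the path of $z_i^C$. If $\pi_L\ne\pi_M$, their last common node is the *fork* $v_1$. The fork $v_2$ is defined likewise from $\pi_M$ and $\pi_U$. Given *probes* $y^k_-,y^k_+\in S_i^k$ for $k=1,2$, let $X_i$ be the number of $k$ for which $v_k$ exists, is shallow, and fails to give the same nonzero sign to $y^k_-$ and $y^k_+$.

**Lemma 4.3** *Suppose that in each of the pairs*

$$(z_i^L,z_i^M),\quad(z_i^L,y^1_+),\quad(y^1_-,z_i^M),\quad(z_i^M,z_i^U),\quad(z_i^M,y^2_+),\quad(y^2_-,z_i^U) \tag{4.4}$$

*the two inputs follow different paths. Then*

$$\sum_C\lambda_C\,\nu_i(\sigma_{-i},C)\ge\Phi(\lambda)-\lambda_MX_i. \tag{4.5}$$

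*Proof* If some $\pi_C$ has more than $Q$ tests, the left side is at least $\lambda_{\min}Q/m\ge3>\Phi(\lambda)$. So assume that all tests on these paths are shallow. A node led by $i$ contributes to the left side the sum of $\lambda_C$ over the paths $\pi_C$ through it.

The test at $v_k$ has nonconstant sign on $S_i^k$. By Lemma 4.2, both forks are led by $i$ and are distinct. Both lie on $\pi_M$. The earlier one lies on all three paths and contributes 1. The later one contributes at least $\lambda_M+\min\{\lambda_L,\lambda_U\}$.

Suppose $v_1$ gives the same nonzero sign to its probes. Every test before $v_1$ has equal signs at the ends of $S_i^1$, so both probes reach $v_1$. There both follow $\pi_L$, or both follow $\pi_M$. By (4.4), in the first case $y^1_+$ leaves $\pi_L$ at a later node, and in the second case $y^1_-$ leaves $\pi_M$ at a later node. Call this node $e_1$. Its test has nonconstant sign on $S_i^1$, so it is led by $i$, and it contributes at least $\min\{\lambda_L,\lambda_M\}$.

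In the same way, if $v_2$ gives the same nonzero sign to its probes, there is a later node $e_2$ with nonconstant sign on $S_i^2$. It contributes at least $\min\{\lambda_M,\lambda_U\}$.

By Lemma 4.2, $\{v_1,e_1\}$ and $\{v_2,e_2\}$ are disjoint. The four lower estimates add up to $\Phi(\lambda)$, and omitting $e_k$ loses at most $\lambda_M$. □

## 5 The lower bound

The term $X_i$ in (4.5) accounts for tests that compare a breakpoint with the exact multiplier. We show that such a test must predict the classes of all other variables, which rarely happens while many are unknown.

Let

$$\kappa:=\max_{C\ne C'}\frac{\lambda_C}{\lambda_C+\lambda_{C'}}<1.$$

**Theorem 5.1** *For each $n\ge2$ and each probability vector $\lambda>0$, there are weights $b,d$ and a distribution of $(a,l,u)$ with the following property. If $r$ is uniform on $[b^{\mathrm T}l,b^{\mathrm T}u]$, every algorithm with linear tests and error $\delta$ makes at least*

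$$(1-7\delta)(n-1)\Phi(\lambda)-\frac2{1-\kappa}-\frac12 \tag{5.1}$$

*tests in expectation.*

*Proof* **The instances.** Let $m:=n-1$ and $\varepsilon:=1/(10n)$, and take $R$ from Lemma 4.1. Put $V:=8m2^R$ and $W:=V/\varepsilon$. Let $b:=(1,\dots,1)$, $l:=0$, and

$$d_i:=1,\quad a_i:=t_i^l,\quad u_i:=t_i^l-t_i^u\quad(i\le m),\qquad d_n:=1/W,\quad a_n:=1,\quad u_n:=2W.$$

Thus the pairs $z_i=(t_i^u,t_i^l)$, $i\le m$, parametrize the data, while variable $n$ has breakpoints $\pm1$ and slope $W$. We take $z=z(\sigma)$ for a random frame and independent classes $\sigma_i$ with law $\lambda$.

Until the last paragraph of the proof, fix $r\in(V,2W)$. Each tree of the algorithm then tests affine functions of $z$, and it is independent of the frame and of $\sigma$. Whenever $z_i\in B_i$ and $t_i^u\le t_i^l$ for all $i\le m$, we have

$$g(-1)\ge2W>r>V\ge g(1),$$

and $g$ decreases strictly on $[-1,1]$. So the multiplier is unique and lies in $(-1,1)$. On $z(\sigma)$, the only optimal partition is given by $\sigma$ together with $n\in M_*$. By (2.2),

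$$t_*=\frac{W-r+\sum_{\sigma_j=M}t_j^l+\sum_{\sigma_j=U}(t_j^l-t_j^u)}{W+|\{j:\sigma_j=M\}|}. \tag{5.2}$$

**The probes.** Fix $i$ and $\sigma_{-i}$. Let $\theta_1$ and $\theta_2$ be the multipliers for $z_i=z_i^L$ and $z_i=z_i^M$, respectively. For $\zeta\in(0,1)$, put $\theta_k^\pm:=\theta_k\pm\zeta(1-|\theta_k|)\in(-1,1)$ and

$$y^1_\pm:=(\rho_i\xi_{i1},\theta_1^\pm)\in S_i^1,\qquad y^2_\pm:=(\theta_2^\pm,\rho_i\xi_{i4})\in S_i^2.$$

Formula (2.1) determines the class of $i$ at each probe.

- At $y^1_-$, the value $g(\theta_1)$ is the same as at $z_i^L$. Hence $t_*=\theta_1>t_i^l$, and the class is $L$.
- At $y^1_+$, the value $g(\theta_1^+)$ is the same as at $z_i^L$, and so is less than $r$. Hence $t_i^u<t_*<t_i^l$, and the class is $M$.
- At $y^2_-$, the value $g(\theta_2)$ is the same as at $z_i^M$. Hence $t_i^u<t_*=\theta_2<t_i^l$, and the class is $M$.
- At $y^2_+$, the value $g(\theta_2^+)$ is the same as at $z_i^M$, and so is less than $r$. Hence $t_*<t_i^u$, and the class is $U$.

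A tree that is correct on the four probes and the three points (4.1) therefore separates every pair in (4.4). These seven feasible instances do not depend on the choice of the tree. So the tree is correct on all of them with probability at least $1-7\delta$.

Set $X_i:=0$ for irregular frames. By (4.3) and Lemmas 4.1 and 4.3, the expected number $T_r$ of tests satisfies

$$T_r\ge(1-7\delta-\varepsilon)\,m\Phi(\lambda)-\lambda_M\sum_{i=1}^m\mathrm EX_i. \tag{5.3}$$

As $\zeta\downarrow0$, the probes tend to $y^1:=(\rho_i\xi_{i1},\theta_1)$ and $y^2:=(\theta_2,\rho_i\xi_{i4})$. Let $X_i^0$ count the $k$ for which $v_k$ exists, is shallow, and has a test that vanishes at $y^k$. Again set $X_i^0:=0$ for irregular frames. Then $\limsup_{\zeta\downarrow0}X_i\le X_i^0$ and $X_i\le2$. By Fatou's lemma, (5.3) holds with $X_i^0$ in place of $X_i$.

**Vanishing tests.** Say that a test led by $i$ *predicts* $\sigma$ if, for every $j\ne i$, the vector $\alpha_j$ has 0, 1 or 2 nonzero entries according as $\sigma_j$ is $L$, $M$ or $U$. We claim that, almost surely, a shallow test led by $i$ vanishes at $y^k$ only if it predicts $\sigma$.

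Fix the tree, the scales $\rho_j$, a shallow test with $\alpha_i\ne0$, the classes $\sigma_{-i}$ and the index $k$. By (5.2), the value of the test at $y^k$ is an affine function of the numbers $\xi$. It is almost surely nonzero unless it vanishes identically.

Suppose it vanishes identically, and let $\beta$ be the entry of $\alpha_i$ that multiplies $\theta_k$. If $\beta=0$, the other entry is nonzero and the value depends on $\xi_{i1}$ or $\xi_{i4}$, a contradiction. So $\beta\ne0$, and $\alpha_j=-\beta\nabla_{z_j}\theta_k$ for all $j\ne i$. By (5.2), this gradient is a positive multiple of $(0,0)$, $(0,1)$ or $(-1,1)$ when $\sigma_j$ is $L$, $M$ or $U$, respectively. The claim follows, since there are finitely many shallow tests and class vectors.

**Counting predictions.** Fix a tree and a regular frame for which the claim holds, so that only $\sigma$ is random. The answer to a shallow test depends on at most one entry of $\sigma$. Hence the class vectors that reach a shallow node $v$ form a product set $\prod_jA_j(v)$. Call $v$ *splitting* if its answer is not constant on this set, and let

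$$K(v):=|\{j:|A_j(v)|\ge2\}|.$$

If $\sigma_i=M$, the shallow forks of $i$ are distinct splitting nodes led by $i$ on the path of $z(\sigma)$. Since $X_i^0$ does not depend on $\sigma_i$,

$$\lambda_M\sum_i\mathrm E_\sigma X_i^0=\mathrm E_\sigma\sum_{i:\sigma_i=M}X_i^0\le\sum_{v\text{ splitting}}\Pr[\,z(\sigma)\text{ reaches }v,\text{ and }v\text{ predicts }\sigma\,]. \tag{5.4}$$

Given that $v$ is reached, the entries $\sigma_j$ remain independent. Each entry with $|A_j(v)|\ge2$ takes any prescribed value with probability at most $\kappa$. So $v$ predicts $\sigma$ with conditional probability at most $\kappa^{K(v)-1}$. Thus (5.4) is at most the expected sum of $\kappa^{K(v)-1}$ over the splitting nodes on the path of $z(\sigma)$.

Every splitting node shrinks one of the sets $A_j$, and each set can shrink at most twice. From $v$ onward, a path therefore contains at most $2K(v)$ splitting nodes. The $p$th splitting node from the end has $K(v)\ge\lceil p/2\rceil$, so (5.4) is at most $2\sum_{K\ge1}\kappa^{K-1}=2/(1-\kappa)$. We conclude that

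$$T_r\ge(1-7\delta-\varepsilon)\,m\Phi(\lambda)-\frac{2}{1-\kappa}\qquad\text{for all }r\in(V,2W). \tag{5.5}$$

**Random $r$.** For every realization of the data, the density of $r$ on $(V,2W)$ is at least $1/(2W+V)$. Also $(2W-V)/(2W+V)\ge1-\varepsilon$. The overall expected cost is therefore at least $(1-\varepsilon)\inf_rT_r$, where the infimum is over $(V,2W)$. Since $2\varepsilon m\Phi(\lambda)\le\frac12$, (5.5) gives (5.1). □

**Corollary 5.2** *For every algorithm with linear tests and error $\delta$, there are $a,b,d,l,u$ on which it makes at least $(1-7\delta)\frac73n-7$ expected tests when $r$ is uniform on its feasible range. Hence it does so for some fixed $r$. For worst-case $a,b,d,l,u$ and uniform $r$, the optimal expected cost $T(n)$ of error-free algorithms satisfies*

$$\tfrac73n-7\le T(n)\le\tfrac73n+O(n^{2/3}\log n).$$

*Proof* Take $\lambda=(\frac13,\frac13,\frac13)$, for which $\Phi(\lambda)=\frac73$ and $\kappa=\frac12$, and use Theorems 5.1 and 3.3. □

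**Remark 5.3** (a) The coefficient $\Phi(\lambda)$ is exact for every fixed $\lambda>0$. By (3.1) and the concavity of $\Phi$, Algorithm 3.2 makes at most $n\Phi(\lambda)+o(n)$ expected tests on the instances of Theorem 5.1.

(b) Warm starts do not avoid the bound. In (5.5) the algorithm may know $r$. It may also be offered the bracket $(-1,1)$, which is valid and contains no breakpoint on every input $z(\sigma)$. It need only remain correct when a breakpoint does lie inside.

(c) The bound persists if the leaves return $t_*$ as a rational function of the data, instead of a partition. Draw $\zeta$ uniformly from $(0,\zeta_0)$, and let $\zeta_0\downarrow0$ in the proof. Each of the seven inputs then has a density on $\mathbb R^{2m}$. Almost surely, a leaf is correct on it only if its function is identical to the corresponding formula (5.2). These formulas differ for different classes of $i$, so the pairs (4.4) are still separated.

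## 6 Finding the median breakpoint

Median breakpoint searching starts by finding the $n$th smallest of $2n$ numbers, which come in ordered pairs $t_i^u\le t_i^l$. Ignoring the pairing, the method of [8,12] does this with $3n+o(n)$ expected comparisons. For this subproblem our bounds match in the worst case. Here the tests are affine in the given numbers, and a leaf names one of them.

**Theorem 6.1** (a) *The $n$th smallest entry of $n$ ordered pairs can be found without error by $\frac73n+O(n^{2/3}\log n)$ expected comparisons on every input. Every randomized algorithm with error $\delta$ needs $(1-5\delta)\frac73n-O(\sqrt{n\log n})$ expected linear tests on some input.*

(b) *Fix $p\in(0,1)$ and let $k:=\lceil pn\rceil$. Every randomized algorithm with error $\delta$ for the $k$th smallest of $n$ unordered numbers needs $(1-3\delta)(n+\min\{k,n-k\})-O(\sqrt{n\log n})$ expected linear tests on some input.*

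*Proof* We may assume that $n$ is large.

(a) For the upper bound, break ties by position, with $t_i^u$ before $t_i^l$. In Algorithm 3.2, draw the records uniformly with replacement from the $2n$ entries, and set $k:=\lfloor s/2\rfloor$. The rank of $\tau_j$ from the top is distributed as $\lceil2n\omega_{(j)}\rceil$, where $\omega_{(j)}$ is a uniform order statistic. By the argument for (3.2), with probability at least $1-4n^{-2}$ the desired entry lies in $[t_L,t_U)$, and this interval contains $O(n\Delta)$ entries.

If $t_L<t_U$, run Steps 3 and 4. Another $O(|I|+1)$ comparisons find the rank of $t_L$ and either select the desired entry or show that the bracket missed it. After any failure, use linear time selection on all entries. The cost is bounded as in Theorem 3.3.

For the lower bound, let $q:=\lceil2\sqrt{n\ln n}\rceil+2$. Fix $q$ pairs with entries $c_1<\dots<c_{2q}$ in $(-1,1)$. Let the other $m:=n-q$ pairs be $z(\sigma)$, with uniform $\lambda$ and $\varepsilon:=1/n$ in Lemma 4.1.

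Fix $i\le m$. Let $Y$ count the negative entries of the other $m-1$ random pairs, and put $j:=n-Y-2$. Since $\mathrm EY=m-1$, Hoeffding's inequality gives $1\le j\le2q-2$ with probability at least $1-2n^{-2}$. In that case the answers at $z_i^L,z_i^M,z_i^U$ are $c_j,c_{j+1},c_{j+2}$.

Draw $\theta_1$ uniformly from $(c_j,c_{j+1})$ and $\theta_2$ uniformly from $(c_{j+1},c_{j+2})$. Use the probes

$$y^1_-=y^1_+:=(\rho_i\xi_{i1},\theta_1),\qquad y^2_-=y^2_+:=(\theta_2,\rho_i\xi_{i4}).$$

Their answers are the entries $t_i^l$ and $t_i^u$, respectively. A tree that is correct on these five inputs therefore separates the pairs (4.4). The test at a fork has at most one zero on its segment, so $X_i=0$ almost surely. By Lemma 4.3 and (4.3), the expected cost is at least $\frac73m(1-5\delta-2n^{-2}-\varepsilon)$.

(b) Fix $q:=\lceil2\sqrt{n\ln n}/\min\{p,1-p\}\rceil$ numbers $c_1<\dots<c_q$ in $(-1,1)$. Let the other $m:=n-q$ numbers be the second coordinates of $z(\sigma)$. Now use only the classes $L$ and $M$, with probabilities $p$ and $1-p$, and take $\lambda_{\min}:=\min\{p,1-p\}$ and $\varepsilon:=1/n$.

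Fix $i$, let $Y$ count the negative numbers among the other $m-1$ random ones, and put $j:=k-Y-1$. By Hoeffding's inequality, $1\le j<q$ with probability at least $1-2n^{-2}$. The inputs $z_i^L$, $z_i^M$ and the probe $y^1_\pm$ of part (a) then have three different answers. In the proof of Lemma 4.3, the node $v_1$ now contributes 1, and $e_1$ contributes at least $\min\{p,1-p\}$. Summing over $i$ gives the bound. □

## 7 Polynomial tests

Linearity cannot be dropped from Theorem 5.1. Suppose that a test may return the sign of any polynomial in $(a,l,u,r)$, with arithmetic still free.

**Theorem 7.1** *Let $r$ be uniform on its feasible range. There is an algorithm with polynomial tests and error $2/n$ that makes at most $n\log_23+O(n^{5/6}\log n)$ expected tests for all $a,b,d,l,u$. Every algorithm with polynomial tests and error $\delta$ makes at least $(1-\delta)n\log_23-O(1)$ expected tests for some data.*

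*Proof* We replace Steps 3 and 4 of Algorithm 3.2. Almost surely no breakpoint equals an end of the bracket. Split $N$ into $\lceil n/p\rceil$ blocks of at most $p:=\lceil n^{1/6}\rceil$ variables. For a block, let the binary vectors $\chi$ and $\chi'$ indicate which breakpoints lie below $t_L$ and below $t_U$. The parity of any set of these bits is given by the sign of a product of factors $t-t_L$ and $t-t_U$. Bits belonging to an infinite end are known without testing.

Since $t_i^u\le t_i^l$, there are at most $3^p$ candidates for $\chi$. A random parity distinguishes two different vectors with probability $\frac12$. Hence $\lceil p\log_23+2\log_2n\rceil$ random parities identify $\chi$, except with probability at most $n^{-2}$. Another $\lceil2\log_2n\rceil$ random parities of $\chi\oplus\chi'$ detect whether $\chi\ne\chi'$, with the same bound on failure.

If $\chi=\chi'$, the block misses $I$, and $\chi$ gives its classes. At most $|I|$ blocks have $\chi\neq\chi'$, and each of them is classified by at most $4p$ linear tests. The error is at most $2/n$, and the cost is

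$$n\log_23+O\big(p+(n/p)\log n+p|I|\big).$$

The proof of Theorem 3.3 gives $\mathrm E|I|=O(n^{2/3}\log n)$ and bounds the cost of the other steps.

For the lower bound, take the instances of Theorem 5.1 with uniform $\lambda$, and fix $r\in(V,2W)$. The input $z(\sigma)$ has a density, so each test has at most two answers of positive probability. At most $2^j$ leaves are thus reached with positive probability within $j$ tests, and each is correct for at most one $\sigma$. So more than $j$ tests are made with probability at least $1-\delta-2^j3^{-m}$. Sum over $0\le j<\lfloor m\log_23\rfloor$, and average over $r$ as before. □

## 8 Relations with other results

### 8.1 Upper bounds

Algorithm 3.2 takes the sets (2.3) and the final search from [13]. The idea of bracketing the target between two sample points, and of testing the more useful end first, is due to Floyd and Rivest [8]; see [12] for a complete analysis. The six rules adapt this idea to paired breakpoints. A report on bracketing methods for $P$ is announced in [13]. We have not seen it, and we claim no priority for the use of sampled brackets. The random products in Sect. 7 follow the approach of Ting and Yao [18] to maximum finding.

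### 8.2 Lower bounds

Two standard arguments apply to $P$. Counting partitions gives about $n\log_23$ tests. Counting the inequalities needed to certify that all variables are free, in the spirit of Rabin [17], gives about $2n$. We know of no stronger earlier bound for $P$.

The closest result is that of Cunto and Munro [5]: selecting the $k$th smallest of $n$ keys takes at least $n+\min\{k,n-k\}-O(1)$ comparisons on average. The distinction between certifying and wasted comparisons, which underlies Lemma 4.3, is familiar from their work and from other lower bounds for selection. Their theorem concerns comparisons of two keys, so it does not cover tests on $g$ or trial multipliers formed from sums.

Fussenegger and Gabow [9] obtained selection bounds that allow linear tests, by counting leaves of deterministic trees. Theorem 6.1(b) extends the leading term of [5] to randomized linear tests, for worst-case inputs. Inputs with widely separated scales have been used against linear decision trees before, for instance by Erickson [7]. Our scales are random because the weight $W$ depends on them, and the algorithm may choose its coefficients after seeing $W$.

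### 8.3 Limits of the results

For an adversarial $r$, the term $\eta$ in (3.1) can be of order $n$. We do not know whether $7n/3+o(n)$ linear tests suffice on every instance of $P$. The hard instances contain numbers of doubly exponential magnitude, so Theorem 5.1 concerns exact real arithmetic. It does not cover secant steps [3,6], whose trial points are nonlinear in the data. Finally, we count tests only, and make no claim about run times in practice.
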